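# Registration of many small point clouds drawn from an unknown manifold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe $J$ independent clouds of $n$ points. Each is drawn from one unknown template and warped by its own member of a known smooth parametric family. The first deformation is known. Up to noise of small known size $\sigma$, the template has a density, bounded above and below, on a compact $m$-dimensional $C^\beta$ submanifold of $\mathbb R^p$, with $m<p$ and $\beta\ge2$. This manifold has, quantitatively, no symmetry in the family. At any fixed confidence level, once $n$ exceeds a constant independent of $J$, we recover the manifold at the rate known for aligned data, $\sigma+(\log(nJ)/nJ)^{\beta/m}$. We also determine the minimax rate for each deformation parameter, jointly in $n$, $J$ and $\sigma$. Without noise it is $(nJ)^{-\beta/m}$ times $n^{-1/2}$ if $m\ge3$, $(n\log n)^{-1/2}$ if $m=2$, and $n^{-1}(\log n)^{1-\lfloor\beta\rfloor}$ if $m=1$. In contrast, for bounded densities on the line and fixed $n$, the template cannot be estimated uniformly faster than $1/\log J$.

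AMS Classification: 62G05, 62C20, 62R30.
Keywords: point cloud registration, manifold estimation, incidental parameters, minimax rates.

## 1 Introduction

Data can be averaged only after they have been brought into a common frame. When each item is a cloud of points, the object of interest is the distribution from which all the clouds would have been drawn had they not been moved or distorted. The clouds may be numerous and sparse, and they usually have no point in common.

Lescornel and Loubes [16] formulated this as a semiparametric problem, with an unknown template law and one deformation parameter per sample. They align the samples by minimizing Wasserstein distances and then pool them. On the line, for a fixed number $J$ of samples, they prove consistency and a $\sqrt n$ central limit theorem. Consistency in higher dimension was obtained in [2], and further limit theorems on the line in [10]. Growing $J$ is treated in [8, 19] for random deformations, and in [6] for shifted curves. In these works the number of observations per sample also tends to infinity.

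Multivariate clouds often lie near a curve or a surface. Algorithms for that situation go back to [4, 9], their geometric degeneracies are discussed in [12], and [14] treats algebraic varieties. Olver [18] showed that, under regularity conditions, invariants of configurations of boundedly many points determine a submanifold up to a group action. On the statistical side, Aamari and Levrard [1] estimate an $m$-dimensional $C^\beta$ manifold, for integer $\beta$, from $N$ *aligned* points at the rate $(\log N/N)^{\beta/m}$. They show that this is optimal up to the logarithm. We know of no published minimax rate for unaligned clouds on an unknown smooth manifold.

The main question here is whether many small clouds are as informative as one large cloud. With $n$ fixed and $J\to\infty$, every new cloud brings a new parameter, as in the problem of Neyman and Scott [17]. For diffuse templates the loss is severe: we show that the rate is at best logarithmic in $J$. For templates on a smooth manifold without symmetry in the family, we show that the loss disappears. If $n$ is at least a constant, the manifold is recovered at the aligned rate with $N=nJ$. Without noise, the template law is recovered as accurately, up to a constant, as by the empirical law of a fixed fraction of the aligned data.

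Under the same assumptions we find the exact order of the minimax error for each deformation. Without noise, it tends to zero polynomially in $J$ even for fixed $n$. The deformation family need not be a group.

Several ingredients are classical. The first step is an Occam bound [7]. Gaining a factor $n^{-1/2}$ over an approximation error is the principle of randomized quadrature [3], used here with sample splitting as in [5]. Differencing between nearby points is standard in partially linear models [20]. The lower bound uses the Fisher information of a prior, in the spirit of [13].

Section 2 describes the model. Section 3 deals with the template, Section 4 with the deformations, and Section 5 gives examples. All proofs are in the Appendix.

## 2 Statistical model for deformed manifolds

We write $B(x,r)$ for a Euclidean ball, $S^s=\{z:\operatorname{dist}(z,S)\le s\}$, $d_H$ for the Hausdorff distance and $W_2$ for the quadratic Wasserstein distance. Fix integers $1\le m<p$ and a real number $\beta\ge2$, and put $k=\lfloor\beta\rfloor$. For integer $\beta$, the class $C^\beta$ means that the derivatives of order $\beta-1$ are Lipschitz.

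We observe
$$X_{ij}=\varphi_{\theta_j^\star}(\varepsilon_{ij}),\qquad 1\le i\le n,\quad 1\le j\le J,$$
where the $\varepsilon_{ij}$ are i.i.d. with unknown law $\mu$ on $\mathbb R^p$. The $\theta_j^\star$ are arbitrary points of a compact convex set $\Lambda\subset\mathbb R^d$ with nonempty interior. As in [16], the first cloud is the reference, so $\theta_1^\star$ is known. We put $N=nJ$.

**A1.** Each $\varphi_\lambda$ is a diffeomorphism of $\mathbb R^p$, and $(\lambda,x)\mapsto\varphi_\lambda(x)$ is $C^\infty$ for $\lambda$ in a neighbourhood of $\Lambda$.

Set
$$T_{a,b}=\varphi_a^{-1}\circ\varphi_b,\qquad \xi_b(x)=\partial_{b'}T_{b,b'}(x)\big|_{b'=b}\in\mathbb R^{p\times d}.$$
The derivative of $T_{a,b}$ in $a$ at $a=b$ is then $-\xi_b$.

Let $\mathcal M(L)$ be the class of compact $m$-dimensional submanifolds $M\subset B(0,L)$, without boundary, with the following property. For every $x\in M$, the set $M$ coincides in $B(x,1/L)$ with the graph, over its tangent plane at $x$, of a function of $C^\beta$ norm at most $L$.

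**A2.** The template $\mu$ is the law of $Y+\zeta$. Here $Y$ has a density between $1/L$ and $L$ with respect to the volume of some $M\in\mathcal M(L)$, and $|\zeta|\le\sigma$.

The noise $\zeta$ may depend on $Y$ and need not be centered. The last assumption is a quantitative identifiability condition.

**A3.** For all $a,b\in\Lambda$, $\ \sup_{x\in M}\operatorname{dist}(T_{a,b}x,M)\ge|a-b|/L$.

Let $\mathcal P(L,\sigma)$ be the class of templates satisfying A2 and A3. Estimators may be randomized and may use $m,\beta,L,\sigma$ and the confidence level. Constants may depend on $m,p,\beta,L,\Lambda,\varphi$ and on that level, but never on $n,J,\sigma,\mu$ or $\theta^\star$. Finally, put
$$\Delta=N^{-\beta/m},\qquad D=\sigma+\Delta .$$

## 3 Estimation of the template

### 3.1 A preliminary registration

**Proposition 3.1.** *Assume A1 and let $\gamma_0\in(0,1)$. There are $K,n_0,\sigma_0>0$ such that, for $n\ge n_0$, $J\ge2$ and $\sigma\le\sigma_0$, some estimators $\bar\theta_j$, computed from the first half of each cloud, satisfy*
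$$\mathbb P\big(|\bar\theta_j-\theta_j^\star|>KD\big)\le\gamma_0$$
*for all $j$, all $\mu\in\mathcal P(L,\sigma)$ and all $\theta^\star$.*

We search a finite net of $\mathcal M(L)$ for a manifold on which every cloud can be placed. A union bound over placements would require $n\gtrsim\log J$. We avoid it because a first block of points determines the placement to the required accuracy, and a second block then tests it.

### 3.2 Reconstruction of the manifold and of the measure $\mu$

Let $w_N(\mu)$ be the expected $W_2$ distance between $\mu$ and the empirical law of $\lfloor N/18\rfloor$ independent draws from $\mu$.

**Theorem 3.2.** *Assume A1 and let $\gamma\in(0,1/2)$. There are $C,n_0,\sigma_0>0$ such that, for $n\ge n_0$, $J\ge2$ and $\sigma\le\sigma_0$, there are estimators $\widehat M$ and $\widehat\mu$ with the following property. For every $\mu\in\mathcal P(L,\sigma)$ and every $\theta^\star$, with probability at least $1-\gamma$,*
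$$d_H(\widehat M,M)\le C\Big[\sigma+\Big(\frac{\log N}{N}\Big)^{\beta/m}\Big],\qquad W_2(\widehat\mu,\mu)\le C\Big[w_N(\mu)+\sigma+\Big(\frac{\log N}{N}\Big)^{\beta/m}\Big].$$

When $\sigma=0$, every measure with at most $N$ atoms is at distance at least $cN^{-1/m}$ from $\mu$. The second bound is then of order $w_N(\mu)$.

The next result shows that a structural assumption such as A2 is needed.

**Proposition 3.3.** *Let $\varphi_\lambda(x)=x+\lambda$ on $\mathbb R$, with $\Lambda=[-1,1]$ and $\theta_1^\star=0$. Fix $n$. There is $c_n>0$ such that, for all large $J$ and every estimator $\widehat\mu$, some $\theta^\star$ and some template on $[-1,1]$ with density at most $5$ satisfy*
$$\mathbb P\Big(\inf_{a\in\mathbb R}W_2\big(\widehat\mu,\mu(\cdot-a)\big)\ge\frac{c_n}{\log J}\Big)\ge\frac13 .$$

## 4 Optimal estimation of the deformation parameters

For $R\ge1$, define $\ell(R)$ and $v_n$ as follows.

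| | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| $\ell(R)$ | $R\log^{k-1}(eR)$ | $\log(eR)$ | $1$ |
| $v_n$ | $n\log^{k-1}n$ | $\sqrt{n\log n}$ | $\sqrt n$ |

In each case $n\ell(v_n)\asymp v_n^2$. Put
$$R_\star=\frac{\sigma+\Delta}{\sigma+\Delta/v_n}\in[1,v_n],\qquad \delta=\frac{\sigma+\Delta}{\sqrt{n\,\ell(R_\star)}} .$$
Thus $\delta\asymp(nJ)^{-\beta/m}/v_n$ when $\sigma=0$, and $\delta\asymp\sigma/\sqrt n$ when $\sigma\ge\Delta$.

**Theorem 4.1.** *Assume A1 and let $\gamma\in(0,1/2)$. There are $C,n_0,\sigma_0>0$ such that, for $n\ge n_0$, $J\ge2$ and $\sigma\le\sigma_0$, some estimator satisfies*
$$\sup_{\mu\in\mathcal P(L,\sigma),\,\theta^\star}\ \max_j\ \mathbb P\big(|\widehat\theta_j-\theta_j^\star|>C\delta\big)\le\gamma .$$

**Theorem 4.2.** *Assume A1. Suppose that some compact $C^\infty$ submanifold $M_0$ of dimension $m$, without boundary, satisfies A3 with some constant. Let $L$ be large enough and $\gamma\in(0,1/2)$. There are $c,n_0>0$ such that, for $n\ge n_0$, $J\ge2$, $\sigma\le1$ and $2\le j\le J$,*
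$$\inf_{\widehat\theta_j}\ \sup_{\mu\in\mathcal P(L,\sigma),\,\theta^\star}\mathbb P\big(|\widehat\theta_j-\theta_j^\star|\ge c\delta\big)\ge\gamma .$$
*This holds even if all the other deformation parameters are known.*

The three regimes have a simple explanation. The other observations locate the manifold near a given point with an error of order $\Delta G$, where $G$ is small if the point has unusually close neighbours. The point then carries information of order $(\sigma+\Delta G)^{-2}$. The expectation of $G^{-2}$ is finite only for $m\ge3$. In lower dimension, rare tight clusters supply most of the information.

The first step of our estimators is an exhaustive search, so we claim no computational efficiency. We have not optimized $n_0$.

## 5 Applications

By compactness and Taylor's formula, a manifold $M$ satisfies A3 with some constant under two conditions. No $T_{a,b}$ with $a\ne b$ maps $M$ into itself, and no field $\xi_bv$ with $v\ne0$ is everywhere tangent to $M$.

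### 5.1 Example 1: Location/scale model

For $\varphi_\lambda(x)=\lambda_1+\lambda_2x$ with $\lambda_2>0$, every compact manifold satisfies both conditions.

For pure translations, the minimal Wasserstein estimator of [16] is $\theta_1^\star+\bar X_j-\bar X_1$, whenever these points lie in $\Lambda$. Its error is of order $n^{-1/2}$ for every $J$. For noiseless $C^2$ surfaces in $\mathbb R^3$, the optimal order is instead $J^{-1}n^{-3/2}(\log n)^{-1/2}$.

### 5.2 Example 2: Rigid and affine motions

Let $\lambda$ range over a chart of the rigid or the affine group. It suffices that $M$ has no nontrivial symmetry in that group, since the flow of a tangent field $\xi_bv$ would produce one.

### 5.3 Example 3: Nonlinear warping

Let $\varphi_\lambda(x)=x+\sum_{a=1}^d\lambda_au_a(x)$, with smooth compactly supported fields $u_a$. If their normal components along $M$ are linearly independent and $\Lambda$ is a small ball around $0$, then A1 and A3 hold.

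## A Appendix

We write $\theta_j$ for $\theta_j^\star$. Choices among several solutions are made measurably, and a default is used when there is none. All points considered stay in a fixed bounded set. There the maps $T_{a,b}$ are uniformly bi-Lipschitz, and Lipschitz in $(a,b)$.

### A.1 Geometric preliminaries

By the inverse function theorem, there is $L'$ such that $T_{a,b}S\in\mathcal M(L')$ for all $S\in\mathcal M(L)$. We use the following standard facts for $S\in\mathcal M(L')$.

**G1.** The nearest point projection $\pi_S$ is well defined and 2-Lipschitz within distance $c$ of $S$ [11, Theorems 4.8 and 4.18]. The projector $Q_y^S$ onto the normal space at $y$ is Lipschitz in $y$, and $|Q_y^S(y'-y)|\le C|y'-y|^2$ for $y,y'\in S$. A ball of radius $r\le c$ centered on $S$ cuts out a volume of order $r^m$.

**G2.** If a plane $V$ makes an angle at most $c$ with the tangent plane at $y$, then in $B(y,c)$ the manifold $S$ is a graph over $V$ with $C^\beta$ norm at most $C$.

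**G3.** The class $\mathcal M(L)$ has an $s$-net for $d_H$ with at most $\exp(Cs^{-m/\beta})$ elements. Indeed, each manifold is a union of boundedly many $C^\beta$ images of a cube, and the entropy bound of [15] applies.

**G4.** Fix nodes $t_0=0,t_1,\dots,t_q\in B(0,1/2)\subset\mathbb R^m$ that are unisolvent for polynomials of degree at most $k$, and a small $r_0>0$. Interpolation at any nodes $u_l\in hB(t_l,r_0)$ has a Lagrange basis bounded on $B(0,4h)$. For a function of bounded $C^\beta$ norm, the error on this ball is $O(h^\beta)$ and its gradient is $O(h^{\beta-1})$.

Write $Q_x=Q_x^M$ and $r_S(z)=z-\pi_Sz$.

**Lemma A.1.** *Let $S\in\mathcal M(L')$, $d_H(S,M)\le\kappa\le c$ and $x\in M$.*

*(i) $\|Q^S_{\pi_Sx}-Q_x\|\le C\sqrt\kappa$.*

*(ii) For $z,z'\in B(x,\kappa)$, $\ |r_S(z')-r_S(z)-Q_x(z'-z)|\le C\sqrt\kappa\,|z'-z|$.*

*(iii) There are $c_1,\rho_1>0$ such that, for all $b\in\Lambda$ and $v\in\mathbb R^d$, some $x_0\in M$ satisfies $|Q_y\xi_b(y)v|\ge c_1|v|$ for all $y\in M\cap B(x_0,\rho_1)$.*

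*Proof.* (i) For a unit tangent vector $u$ at $x$, take $x'\in M$ with $x'=x+\sqrt\kappa u+O(\kappa)$. Then $\pi_Sx'-\pi_Sx=\sqrt\kappa u+O(\kappa)$, and its component normal to $S$ is $O(\kappa)$ by G1. The two tangent spaces have equal dimension, so (i) follows.

(ii) Put $y=\pi_Sz$ and $y'=\pi_Sz'$. The normal component at $y$ of $r_S(z')-r_S(z)$ is $Q^S_y(z'-z)+O(|z'-z|^2)$. Its tangential component is that of $r_S(z')$, which is normal at $y'$ and has length $O(\kappa)$. This component is therefore $O(\kappa|z'-z|)$. Now use (i).

(iii) For $b$ interior to $\Lambda$, let $a\to b$ in A3 along $v$. This gives $\sup_y|Q_y\xi_b(y)v|\ge|v|/L$, which extends to all $b$ by continuity. The map $y\mapsto Q_y\xi_b(y)$ is Lipschitz. ∎

**Lemma A.2.** *Let $S\in\mathcal M(L')$ and a set $Z$ both be within Hausdorff distance $\kappa\le c$ of $M$, and let $s\le\kappa$. If $T_{a,b}Z\subset S^s$, then $|a-b|\le C\kappa$. If also $T_{a',b'}Z\subset S^s$, with $a'=a$ or $b'=b$, then $|a-a'|+|b-b'|\le Cs$.*

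*Proof.* The hypothesis gives $T_{a,b}M\subset M^{C\kappa}$, so A3 yields the first claim.

For the second, the four parameters are within $C\kappa$ of each other. Let $v$ be the difference of the two that may differ. Take $x_0$ from Lemma A.1(iii), and $z\in Z$ within $\kappa$ of $x_0$. Then $T_{a',b'}z-T_{a,b}z=\pm\xi_b(x_0)v+O(\kappa|v|)$. By Lemma A.1(ii),
$$2s\ge|r_S(T_{a',b'}z)-r_S(T_{a,b}z)|\ge(c_1-C\sqrt\kappa)|v|.\qquad∎$$

From now on $\kappa$, and then $\eta$, are small numbers depending only on the model constants. We apply the lemmas with $\kappa$ replaced by fixed multiples of it. The constants $c,C$ do not depend on $\kappa,\eta$, except in bounds on failure probabilities. The thresholds $n_0$ and $\sigma_0$ are chosen last.

A block of $n'$ observations from one cloud is *spread* if every ball $B(x,\kappa)$, $x\in M$, contains more than $4\eta n'$ of its points $\varepsilon_{ij}$. By Hoeffding's inequality on a net of $M$, this has probability at least $1-Ce^{-cn'}$. A spread block remains within Hausdorff distance $\kappa$ of $M$ after any $4\eta n'$ of its points are removed.

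### A.2 Proof of Proposition 3.1

We use four blocks of size $\lfloor n/8\rfloor$ in each cloud. Let $s=K_1D$ with $K_1\ge2$, and let $\mathcal C$ be an $s/2$-net of $\mathcal M(L)$. By G3, $\log|\mathcal C|\le CK_1^{-m/\beta}N$.

**STEP 1: a manifold that fits most clouds.** Choose $S_0\in\mathcal C$ and $a_1,\dots,a_J\in\Lambda$ such that:

- $S_0$ is within Hausdorff distance $2\kappa$ of the image under $\varphi_{\theta_1}^{-1}$ of block 1 of cloud 1;
- for every $j$, the map $\varphi_{a_j}^{-1}$ sends blocks 1 and 2 of cloud $j$ into $S_0^s$.

If block 1 of cloud 1 is spread, then the true parameters and a net point close to $M$ give a solution. Moreover, every solution satisfies
$$d_H(S_0,M)\le3\kappa. \tag{1}$$

Fix $S\in\mathcal C$ satisfying (1). Call $a$ *good* for $(S,j)$ if
$$\mu\{z:T_{a,\theta_j}z\notin S^{C_2s}\}\le\eta ,$$
where $C_2$ is specified below. Let $E_j(S)$ be the event that some $a$ which is not good sends blocks 1 and 2 of cloud $j$ into $S^s$.

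Condition on a spread block 1. Let $\mathcal A$ be the set of $a$ that send it into $S^s$. If $\mathcal A$ is empty, $E_j(S)$ fails. Otherwise fix $a^0\in\mathcal A$. By Lemma A.2,
$$|T_{a,\theta_j}z-T_{a^0,\theta_j}z|\le C's\qquad(a\in\mathcal A,\ z\in\operatorname{supp}\mu).$$
Consider the set of $z$ with $T_{a^0,\theta_j}z\notin S^{(1+C')s}$. If it has mass at most $\eta$, every $a\in\mathcal A$ is good, with $C_2=1+2C'$. If it has larger mass, $E_j(S)$ requires block 2 to avoid it. Hence $\mathbb P(E_j(S))\le e^{-c_2n}$ for $n\ge n_0$.

These events are independent in $j$. Let $\gamma_1=\gamma_0/4$. The probability that at least $\gamma_1J$ of them occur, for some $S$, is at most
$$|\mathcal C|\,2^Je^{-c_2\gamma_1N}\le e^{-c_2\gamma_1N/4},$$
provided $K_1$ and $n_0$ are large. Outside this event, $a_j$ is good for $(S_0,j)$ for all but $\gamma_1J$ indices.

**STEP 2: transfer to the reference frame.** Draw $j_0$ uniformly, put $a=a_{j_0}$, and suppose that $a$ is good. The points $\varepsilon_{i1}$ of block 3 are observable. Choose $\hat b$ such that $T_{a,\hat b}$ sends a proportion at least $1-2\eta$ of them into $S_0^{C_2s}$.

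With probability at least $1-Ce^{-cn}$, this block is spread and $\theta_{j_0}$ is such a choice. Apply Lemma A.2 to the points that both parameters send into $S_0^{C_2s}$. It gives $|\hat b-\theta_{j_0}|\le Cs$ and $|\hat b-a|\le C\kappa$. Hence $S_1=T_{\hat b,a}S_0\in\mathcal M(L')$ satisfies
$$d_H(S_1,M)\le C\kappa,\qquad \mu(S_1^{C_3s})\ge1-\eta .$$

**STEP 3: registration.** Put $\bar\theta_1=\theta_1$. For $j\ge2$, choose $\bar\theta_j$ such that $\varphi_{\bar\theta_j}^{-1}$ sends a proportion at least $1-2\eta$ of block 4 of cloud $j$ into $S_1^{C_3s}$. With probability at least $1-Ce^{-cn}$, the block is spread and $\theta_j$ is such a choice. Lemma A.2 then gives $|\bar\theta_j-\theta_j|\le Cs$.

The total failure probability is at most $\gamma_1+Ce^{-cn}\le\gamma_0$. The same bound holds for the failure of (1). ∎

### A.3 Proof of Theorem 3.2

Given estimates $\lambda_j$ and a level $s\ge\sigma$, call cloud $j$ *sound* if $|\lambda_j-\theta_j|\le s$. A *training point* is a point $W=\varphi_{\lambda_j}^{-1}(X_{ij})$, where $X_{ij}$ has not been used before. It is sound if its cloud is. Given the past, training points are independent and have two properties.

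**W1.** Every training point satisfies $\mathbb P(W\in B(z,r))\le Cr^m$ for all $z$ and all $r\ge s$.

**W2.** A sound training point is within $Cs$ of the corresponding $Y_{ij}\in M$.

Take $\lambda_j=\bar\theta_j$, $s=KD$ and $\gamma_0=\gamma\eta/4$. By Markov's inequality, with probability at least $1-\gamma/2$, (1) holds and at most $\eta J$ clouds are unsound. We work on this event and use three further blocks of size $\lfloor n/8\rfloor$.

**STEP 1: the manifold.** The fifth blocks give $H\asymp N$ training points. Define $h$ by
$$h^\beta=s+(K_2\log N/N)^{\beta/m}.$$
Then $s\le h^2$ and $Hh^m\ge cK_2\log N$. Apply W1, W2 and Chernoff's bound on grids of size polynomial in $N$. For a suitable $c_3$, small $\eta$ and large $K_2$, the following hold with probability at least $1-1/N$:

- every ball $B(x,r_0h)$, $x\in M$, contains more than $c_3Hh^m$ sound training points;
- every ball of radius $h$ contains at most $c_3Hh^m$ unsound ones.

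Choose $\widehat M$ in an $s$-net of $\mathcal M(L)$, with $d_H(\widehat M,S_0)\le4\kappa$, such that every ball of radius $h$ contains at most $c_3Hh^m$ training points outside $\widehat M^{C_4s}$. For large $C_4$, a net point close to $M$ qualifies.

Fix $x\in M$. By Lemma A.1(i) and G2, near $x$ the manifolds $M$ and $\widehat M$ are graphs of functions $g$ and $\hat g$ over the tangent plane at $x$. Both have bounded $C^\beta$ norm. Each ball of radius $r_0h$ around $x+ht_l+g(ht_l)$ contains a sound point within $Cs$ of both manifolds. By G4, $|g(0)-\hat g(0)|\le Ch^\beta$.

Every $y\in\widehat M$ equals $x+\hat g(0)$ for $x=\pi_My$. Hence $d_H(\widehat M,M)\le Ch^\beta$.

**STEP 2: the measure.** Put $s'=\sigma+Ch^\beta$. Accept cloud $j$ if, for some $a$, the image $Z'$ of its sixth block under $\varphi_a^{-1}$ satisfies
$$Z'\subset\widehat M^{s'},\qquad d_H(Z',\widehat M)\le2\kappa .$$
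A cloud whose sixth block is spread is accepted. So at least $J/2$ clouds are accepted, with probability at least $1-Ce^{-cn}$.

For an accepted cloud, both $T_{a,a}Z'$ and $T_{\theta_j,a}Z'$ lie in $\widehat M^{s'}$. Lemma A.2 gives $|a-\theta_j|\le Cs'$. Thus *every* accepted cloud is accurately registered.

Map back the seventh blocks of the accepted clouds, using these parameters. Let $\widehat\mu$ be the empirical law of the first $\lfloor N/18\rfloor$ points obtained. They lie within $Cs'$ of points which, given the past, are i.i.d. with law $\mu$. The triangle inequality and Markov's inequality finish the proof. ∎

### A.4 Proof of Proposition 3.3

Let $q=\lceil2\log J\rceil$. Let $g$ be the convolution of the uniform density on $[-\frac14,\frac14]$ with $q$ uniform densities on $[-\frac1{4q},\frac1{4q}]$. It is even and supported in $[-\frac12,\frac12]$, and $\|g^{(i)}\|_\infty\le2(4q)^i$ for $i\le q$. Put $\tau=4e(n+1)q$ and
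$$g_\pm(x)=g(x)(1\pm\cos\tau x)/Z_\pm,\qquad Z_\pm=1+O(e^{-q}).$$
Draw all $J$ shifts independently from $g$. Subtracting the first shift from the others, and absorbing it in the template, gives the stated model without changing the loss.

One cloud has density
$$Z_\pm^{-n}\int g(\theta)\prod_{i=1}^n g(x_i-\theta)\big(1\pm\cos\tau(x_i-\theta)\big)\,d\theta .$$
Expand the cosines into exponentials $e^{\mathrm i l\tau\theta}$. Terms with $l=0$ involve an even number of cosines and do not depend on the sign. After $q$ integrations by parts, each other term is at most $2^{n+1}e^{-q}$. So the two laws of the data are at total variation distance at most $C_nJe^{-q}\to0$.

Both templates are centered, so no translation decreases their $W_2$ distance. The 1-Lipschitz test function $\tau^{-1}\cos\tau x$ shows that this distance is at least $1/(2\tau)$. The two-point testing bound concludes. ∎

### A.5 Proof of Theorem 4.1

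The proof iterates the following lemma.

**Lemma A.3.** *Suppose that $S_0$ satisfies (1) and that at most $\eta J$ clouds are unsound at level $s$. Let $H_\star\le H\le n'J$, where $H_\star$ is a large constant. Put*
$$h=H^{-1/m},\qquad R=h^\beta/s,\qquad I=h^{-2\beta}\ell(R),$$
*and suppose that $s\ge\sigma$ and $1\le R\le H^6$. From two fresh blocks of size $n'$ in each cloud, one can construct estimates $\hat\lambda_j$ such that, for each sound $j$ and each $u\le s$,*
$$\mathbb P(|\hat\lambda_j-\theta_j|>u)\le\frac{C}{n'u^2I}+\frac{C}{\sqrt H}.$$

*Proof.* Keep $\hat\lambda_1=\theta_1$. Draw $H$ training points without replacement from the first fresh blocks. With probability at least $1-C/H$, at most $2\eta H$ of them are unsound. We condition on such a draw of indices.

**STEP 1: probes.** A *type* consists of target sets $U_1,\dots,U_q\subset\mathbb R^m$, a radius $\rho$, a tolerance $e$ and a number $\pi$.

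- For $m\ge2$, take $U_l=B(t_l,r_0)$ from G4, $\pi=1$ and $(\rho,e)=2^{-i}(h,h^\beta)$. Here $i=0$ if $m\ge3$, and $0\le i\le\log_2R$ if $m=2$.
- For $m=1$, take $q=k$. There is one type for each sequence $t_1<\dots<t_k=1/4$ of powers of $4$ with $t_1\ge4^{-k-1}R^{-1/(24k)}$. Put
$$U_l=[t_l,2t_l],\qquad \pi=t_1\cdots t_{k-1},\qquad e=s,\qquad \rho=\frac{4^{-k(k+1)-1}h}{R\pi}.$$
The number of types is of order $(1+\log R)^{k-1}$, and $4\rho\le ht_1$.

In all cases,
$$s\le e\le Ch^{\beta-1}\rho,\qquad \rho\le h,\qquad \pi\ge cH^{-1/4},\qquad \sum_{\text{types}}\pi\rho^me^{-2}\asymp I/H. \tag{2}$$
In particular, $s$ is negligible compared with $\rho$ and with the diameters of the sets $hU_l$.

For a training point $W_0\in S_0^{4\kappa}$, let $V$ be the tangent space of $S_0$ at $\pi_{S_0}W_0$, identified with $\mathbb R^m$. Let $\Pi$ be the projector onto $V$. A *probe* $\alpha$ with *anchor* $W_0$ is a type together with training points $W_1,\dots,W_q$ such that:

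- $u_l:=\Pi(W_l-W_0)\in hU_l$ and $|W_l-W_0|\le2|u_l|$ for $1\le l\le q$;
- $B(W_0,10h)$ contains no training point other than $W_0,\dots,W_q$;
- the polynomial $P:V\to V^\perp$ of degree at most $k$ whose graph, with origin $W_0$, passes through these points has $\|DP\|\le1$ on $B(0,4\rho)$.

Put $B_\alpha=B(W_0,\rho)$ and
$$r_\alpha(z)=\Pi^\perp(z-W_0)-P(\Pi(z-W_0)).$$
A probe is sound if all its points are sound.

Consider sound points satisfying the first condition. Near $W_0$, the manifold $M$ is the graph over $V$ of a function $g$ with bounded $C^\beta$ norm and slope $O(\sqrt\kappa)$. We claim that
$$|g-P|\le Ce,\qquad \|DP\|\le C\sqrt\kappa\qquad\text{on }B(0,4\rho). \tag{3}$$
Let $P_g$ interpolate $g$ at $u_0=0,u_1,\dots,u_q$. The values of $P$ and $P_g$ at these nodes differ by $O(s)$.

For $m\ge2$, G4 gives $|P-P_g|\le Cs$ and $|g-P_g|(u)\le Ch^{\beta-1}|u|$.

For $m=1$, we have $u_{l+1}\ge2u_l$, so the Lagrange basis is bounded by $4^k$ for $|u|\le u_1$. Newton's formula gives
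$$g(u)-P_g(u)=\big(g[u,u_0,\dots,u_{k-1}]-g[u_0,\dots,u_k]\big)\prod_{l=0}^{k-1}(u-u_l).$$
The difference of divided differences is $O(h^{\beta-k})$. So the right side is $O(h^{\beta-1}\pi\rho)=O(s)$.

This proves the first bound in (3). It follows that $P$ is within $C(e+\rho^2)$ of the affine Taylor polynomial of $g$. Equivalence of norms on polynomials gives the second bound. In particular, the third condition on a probe is automatic for sound points.

**STEP 2: weights.** Give a probe the weight $\rho^me^{-2}$. Cover $M$ by boundedly many balls $\mathcal B$ of radius $\rho_1/4$ centered on $M$. We show that, with probability at least $1-CH^{-1/2}$:

(a) the total weight is at most $CI$;

(b) the weight of the unsound probes is at most $C\eta I$;

(c) for each $\mathcal B$, the sound probes anchored in $\mathcal B$ have weight at least $cI$.

By W1, given indices form a probe of a given type with probability at most $C\pi h^{mq}$. For sound indices, the probability of forming a probe anchored in $\mathcal B$ is at least $c\pi h^{mq}$. Indeed, W2 and A2 bound from below the probabilities of hitting the targets. The other training points avoid $B(W_0,10h)$ with probability at least $(1-Ch^m)^H\ge c$.

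A fraction at most $C\eta$ of the index tuples contain an unsound index. Since $Hh^m=1$, (2) gives (a)–(c) in expectation.

A ball of radius $5h$ contains at most $q+1$ anchors. So changing one training point affects the probes of boundedly many anchors. When $m=1$, an anchor has only one type. Thus, by (2), in every dimension the total weight at one anchor is at most $CIH^{-3/4}$. The Efron–Stein inequality bounds each variance by $CI^2H^{-1/2}$, and Chebyshev's inequality proves the claim.

Condition on training points satisfying (a)–(c), and put
$$F=\sum_\alpha e_\alpha^{-2}\mathbf 1_{3B_\alpha},\qquad F'=\sum_{\alpha\text{ unsound}}e_\alpha^{-2}\mathbf 1_{3B_\alpha},\qquad F_{\mathcal B}=\sum_{\substack{\alpha\text{ sound}\\ \text{anchored in }\mathcal B}}e_\alpha^{-2}\mathbf 1_{B_\alpha}.$$
Their $\mu$-integrals are respectively at most $CI$, at most $C\eta I$, and at least $cI$. At any point, at most $q+1$ anchors contribute to $F$. The tolerances at one anchor form a geometric sequence. Therefore
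$$F\le Cs^{-2},\qquad \Big(\sum_\alpha e_\alpha^{-1}\mathbf 1_{3B_\alpha}\Big)^2\le CF. \tag{4}$$

**STEP 3: the estimating equation.** Let $\chi_\alpha$ be a $\rho_\alpha^{-1}$-Lipschitz cutoff, equal to $1$ on $B_\alpha$ and to $0$ outside $2B_\alpha$. Let $[\cdot]_t$ denote projection onto the ball of radius $t$. Fix $j\ge2$, put $A_\alpha=\Pi^\perp\xi_{\lambda_j}(W_0)$, and define
$$\psi=\sum_\alpha\psi_\alpha,\qquad \psi_\alpha(z)=e_\alpha^{-2}\chi_\alpha(z)A_\alpha^{\top}[r_\alpha(z)]_{C_5e_\alpha}.$$
Using the second fresh blocks, put
$$\Psi(\lambda)=\frac1{n'}\sum_i\psi(\varphi_\lambda^{-1}X_{ij})-\frac1{n'}\sum_i\psi(\varphi_{\theta_1}^{-1}X_{i1}).$$
Let $\hat\lambda_j$ minimize $|\Psi|$ over $\{\lambda\in\Lambda:|\lambda-\lambda_j|\le s\}$. This set contains $\theta_j$ if $j$ is sound.

At $\lambda=\theta_j$, the two averages have the same expectation. The interpolation bias therefore cancels exactly, and (4) gives
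$$\mathbb E|\Psi(\theta_j)|^2\le CI/n'. \tag{5}$$

Let $\lambda$ be admissible and $v=\theta_j-\lambda$, so that $|v|\le2s$. For $z\in\operatorname{supp}\mu$, put
$$z'=T_{\lambda,\theta_j}z=z+\xi_{\theta_j}(z)v+O(|v|^2).$$
The increment $\psi_\alpha(z')-\psi_\alpha(z)$ vanishes unless $z\in3B_\alpha$. By (2), it is always $O(e_\alpha^{-2}|v|)$.

Suppose that $\alpha$ is sound and $z\in3B_\alpha$. Both $z$ and $z'$ are within $Cs$ of $M$. By (3), no truncation occurs if $C_5$ is large, and
$$r_\alpha(z')-r_\alpha(z)=A_\alpha v+O(\sqrt\kappa|v|).$$
The variation of the cutoff contributes only $O(|v|e_\alpha/\rho_\alpha)=O(h|v|)$. Hence
$$\langle v,\psi_\alpha(z')-\psi_\alpha(z)\rangle\ge e_\alpha^{-2}\big(|A_\alpha v|^2\mathbf 1_{B_\alpha}(z)-C\sqrt\kappa|v|^2\mathbf 1_{3B_\alpha}(z)\big).$$
By Lemma A.1(i) and (iii), there is a ball $\mathcal B$ such that $|A_\alpha v|\ge c_1|v|/2$ for all sound probes anchored in $\mathcal B$. Summing over probes and observations,
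$$\langle v,\Psi(\lambda)-\Psi(\theta_j)\rangle\ge|v|^2\min_{\mathcal B}\frac1{n'}\sum_i\Big(\frac{c_1^2}4F_{\mathcal B}-C\sqrt\kappa F-CF'\Big)(\varepsilon_{ij}).$$
For small $\kappa$ and $\eta$, each average has mean at least $cI$. By (4), its variance is at most $CI/(n's^2)$. So with probability at least $1-C/(n's^2I)$, all admissible $\lambda$ satisfy
$$|\Psi(\lambda)-\Psi(\theta_j)|\ge cI|\lambda-\theta_j| .$$
On this event $|\hat\lambda_j-\theta_j|\le C|\Psi(\theta_j)|/I$, and (5) proves the lemma. ∎

**STEP 4: iteration.** The function $\ell$ is nondecreasing and satisfies $\ell(ay)\le Ca^{3/2}\ell(y)$ for $a,y\ge1$. Since $n\ell(v_n)\asymp v_n^2$,
$$\frac{y^2}{n\ell(y)}\le C\sqrt{y/v_n}\qquad(1\le y\le v_n). \tag{6}$$

Start from Proposition 3.1 with $\gamma_0=\gamma\eta/8$, enlarging $K$ so that $K^{m/\beta}\ge16$. Put $D_0=KD$, $B=2^{4\beta+16}$ and $\bar R=\max(1,R_\star/A)$, where $A\ge2$ is chosen below. Let $i^*$ be the least $i\ge0$ with $B^i\ge\bar R$. For $i=i^*,\dots,0$ in turn, apply Lemma A.3 with
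$$s_i=D_0\min(1,B^i/\bar R),\qquad n_i=\lfloor2^{-i}n/8\rfloor,\qquad H_i=\lfloor2^{-i}D_0^{-m/\beta}\rfloor .$$
These rounds use at most half of each cloud. We have $s_{i^*}=D_0$, $H_i\le n_iJ$ and
$$\sigma\le s_i\le D_0\le h_i^\beta\le2^{(i+1)\beta}D_0 .$$

The remaining conditions of the lemma hold for large $n_0$ and small $\sigma_0$. If $i^*=0$, then $H_0$ is large and $R\le2^\beta$. If $i^*\ge1$, then $\sigma<\Delta$ and $2^{i^*}\le2n^{1/8}$. In that case $n_i,H_i\ge\sqrt n$ and $h_i^\beta/s_i\le n^3\le H_i^6$.

Write $y_i=D_0/s_i$, so that $I_i\ge c\,2^{-2\beta i}D_0^{-2}\ell(y_i)$. In a round $i\ge1$, take $u=s_{i-1}\ge s_i/B$. Since $y_i\le v_nB^{1-i}/A$, (6) gives
$$\frac1{n_iu^2I_i}\le CB^{5/2}A^{-1/2}\big(2^{2\beta+1}B^{-1/2}\big)^i .$$
Choose $A$ so that the resulting failure probabilities sum to at most $\gamma_0/2$.

In round $0$, take $u=A'\delta$, and omit this round if $u\ge s_0$. Here $1/(n_0u^2I_0)\le CK^2A^{3/2}/A'^2$, where $n_0$ denotes the block size of this round. For large $A'$ this contributes at most $\gamma_0/2$. The terms $CH_i^{-1/2}$ sum to at most $\gamma_0$.

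Let $E_j$ be the event that cloud $j$ is initially unsound, or misses its target in a round at whose start it is sound and the hypotheses of Lemma A.3 hold. Then $\mathbb P(E_j)\le3\gamma_0$. With probability at least $1-\gamma_0-3\gamma_0/\eta$, (1) holds and at most $\eta J$ of the events $E_j$ occur. By induction, the hypotheses then hold in every round. Therefore
$$\mathbb P(|\widehat\theta_j-\theta_j|>A'\delta)\le4\gamma_0+3\gamma_0/\eta\le\gamma .\qquad∎$$

### A.6 Proof of Theorem 4.2

We may take $j=2$ and fix all the other parameters.

**STEP 1: a prior on templates.** Put $h=N^{-1/m}$ and $h_l=2^{-l}h$, and fix $\beta'\in(\beta,k+1)$. Let $\chi$ be smooth, equal to $1$ on $[-\frac12,\frac12]^p$ and supported in $B(0,\sqrt p)$. Define $f:\mathbb R^p\to\mathbb R^p$ by
$$f(z)=a_0\Delta\sum_{l\ge0}2^{-l\beta'}\sum_{y\in h_l\mathbb Z^p}\sum_{|\alpha|\le k}\omega_{l,y,\alpha}\,\chi\Big(\frac{z-y}{h_l}\Big)\Big(\frac{z-y}{h_l}\Big)^\alpha .$$
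The coordinates of the vectors $\omega_{l,y,\alpha}$ are independent, with density proportional to $(1-t^2)^6$ on $[-1,1]$. Always $\|f\|_{C^\beta}\le Ca_0$. Let
$$\varepsilon_{ij}=U_{ij}+f(U_{ij})+\sigma p^{-1/2}\omega_{ij},$$
where the $U_{ij}$ are uniform on $M_0$ and the $\omega_{ij}$ are further independent vectors of the same law.

For small $a_0$ and large $L$, the template belongs to $\mathcal P(L,\sigma)$ for every $f$. Assumption A2 follows from the inverse function theorem. For small $|a-b|$, A3 follows by Taylor's formula from Lemma A.1(iii) for $M_0$, which is stable under $C^1$ perturbations. For the other pairs, it follows because the manifold is within $Ca_0$ of $M_0$.

We reveal all the $U_{ij}$ to the statistician and condition on them.

**STEP 2: moving one point.** Let $x=U_{i2}$, and let $y_1,\dots,y_{k+1}$ be its nearest neighbours among the other latent points. Put $\nu_a=\min(1,|y_a-x|/h)$. Define
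$$G_i=\nu_1\nu_2\cdots\nu_k\,\nu_{k+1}^{\beta'-k}\le1 .$$
If $m=2$, replace the factor $\nu_2$ by $\max(\nu_2,\nu_{k+1}\sin\vartheta)$, where $\vartheta$ is the angle between $y_1-x$ and $y_2-x$.

We construct a finitely supported scalar array $c_i$ with the following property. For every $w\in\mathbb R^p$, adding $c_i\otimes w$ to the array $\omega$ adds $w$ to $\varepsilon_{i2}$ and leaves all other observations unchanged. Moreover,
$$|c_i|\le C/(\sigma+\Delta G_i). \tag{7}$$

If $\sigma\ge\Delta G_i$, use the coordinate $\omega_{i2}$.

Otherwise, take the least $l$ with $2\sqrt p\,2^{-l}\le\nu_{k+1}$, and the grid point $y\in h_l\mathbb Z^p$ nearest to $x$. The corresponding cutoff equals $1$ at $x$. Its support contains no latent point other than $x,y_1,\dots,y_k$. Multiply it by
$$\prod_{a=1}^k\Big(1-\frac{\langle z-x,y_a-x\rangle}{|y_a-x|^2}\Big),$$
which is $1$ at $x$ and $0$ at $y_1,\dots,y_k$. In the variable $(z-y)/h_l$, the $a$-th factor has coefficients $O(\nu_{k+1}/\nu_a)$.

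When $m=2$, the first two factors may be replaced by one affine function vanishing at both $y_1$ and $y_2$. Its coefficients are $O(\nu_{k+1}/(\nu_1\sin\vartheta))$, and we take the better option.

Dividing by the amplitude $a_0\Delta2^{-l\beta'}$ gives (7). Each coordinate of $\omega$ is used by at most $k+1$ of the arrays $c_i$.

**STEP 3: the information.** Condition also on the unused coordinates. Let $\omega$ now denote the remaining finite vector, with density $\mathfrak p$. For a diffeomorphism $T$ of $\mathbb R^p$, put
$$\Gamma_T(\omega)=\omega+\sum_ic_i\otimes\big(T\varepsilon_{i2}(\omega)-\varepsilon_{i2}(\omega)\big).$$
This map applies $T$ to the points of cloud 2 and fixes all the others. It satisfies $\Gamma_T\Gamma_{T'}=\Gamma_{TT'}$, so it is a diffeomorphism. When $\theta_2=\lambda$, the data are a fixed function of $\Gamma_{\varphi_\lambda}\omega$. Let $\mathfrak p_\lambda$ be the density of this vector.

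The $L^1$ distance is invariant under diffeomorphisms. So the derivative of $\mathfrak p_\lambda$ in a unit direction $v$ has $L^1$ norm $\|\operatorname{div}(\mathfrak pV)\|_1$, where
$$V(\omega)=\sum_ic_i\otimes\xi_\lambda(\varepsilon_{i2}(\omega))v .$$
Write $\mathfrak p=e^{-\phi}$. Two integrations by parts, with no boundary terms, give
$$\mathbb E\Big(\frac{\operatorname{div}(\mathfrak pV)}{\mathfrak p}\Big)^2=\mathbb E\operatorname{tr}(DV\,DV)+\mathbb E\langle V,\nabla^2\phi\,V\rangle .$$
Since $c_i$ moves only the $i$-th point,
$$\operatorname{tr}(DV\,DV)=\sum_i\operatorname{tr}\big[D(\xi_\lambda v)(\varepsilon_{i2})^2\big]\le Cn .$$
The matrix $\nabla^2\phi$ is diagonal, and its entries are nonnegative with a common finite mean. So the second term is at most $C(k+1)\sum_i|c_i|^2$. By (7), both terms are at most $C\mathcal J$, where
$$\mathcal J=\sum_{i=1}^n(\sigma+\Delta G_i)^{-2}.$$
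Integrating along a segment, the conditional laws of the data under $\lambda$ and $\lambda'$ are at total variation distance at most
$$C|\lambda-\lambda'|\sqrt{\mathcal J}. \tag{8}$$

**STEP 4: the law of $G=G_i$.** We show that, for $0<t\le1$,
$$\mathbb EG^{-2}\le C\ \ (m\ge3),\qquad \mathbb P(G\le t)\le Ct^2\ \ (m=2),\qquad \mathbb P(G\le t)\le Ct\log^{k-1}(e/t)\ \ (m=1). \tag{9}$$
Let $r_a\le1$ be the power of $2$ with $r_a/2<\nu_a\le r_a$. By a union bound over indices, given values of $r_1,\dots,r_{k+1}$ have probability at most $C\prod_ar_a^m$.

For $m\ge3$, summing this bound against $G^{-2}$ gives a convergent series.

For $m=1$, fix $r_{k+1}$ and sum over $r_1\cdots r_k\le Ct\,r_{k+1}^{k-\beta'}$. The result is at most $Ct\log^{k-1}(e/t)\,r_{k+1}^{k+1-\beta'}$. This is summable in $r_{k+1}$.

Let $m=2$. If $r_2=1$, then $G\ge c\nu_1$, which contributes at most $Ct^2$. Otherwise fix $r_2,\dots,r_{k+1}$ and put
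$$t'=Ct/(r_3\cdots r_k\,r_{k+1}^{\beta'-k}).$$
On $\{G\le t\}$, the point $y_1$ is within $ht'/r_2$ of $x$, and within $ht'/r_{k+1}$ of the line through $x$ and $y_2$. This region is covered by $Cr_{k+1}/r_2$ balls of radius $Cht'/r_{k+1}$. The union bound therefore gives a probability at most
$$C\,r_2^2\cdots r_{k+1}^2\,\frac{t'^2}{r_2r_{k+1}}\le Ct^2\,r_2\,r_{k+1}^{1-2(\beta'-k)} .$$
Summing over $r_2\le\dots\le r_k\le r_{k+1}$ leaves $Ct^2r_{k+1}^{2(k+1-\beta')}$, which is summable. This proves (9).

**STEP 5: conclusion.** We have $\sigma+\Delta G_i\ge DG_i$. For $m\ge3$, this gives $\mathbb E\mathcal J\le Cn/D^2=C/\delta^2$.

For $m\le2$, (9) shows that $\min_iG_i\ge c/v_n$ with probability as close to $1$ as desired, if $c$ is small. On that event,
$$\sigma+\Delta G_i\ge c'D(R_\star^{-1}+G_i).$$
Again by (9),
$$\mathbb E(R_\star^{-1}+G)^{-2}\le1+2\int_0^1\frac{\mathbb P(G\le t)}{(R_\star^{-1}+t)^3}\,dt\le C\ell(R_\star).$$

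In every dimension, Markov's inequality now gives $\mathcal J\le C_\gamma/\delta^2$ with probability at least $1-(1-2\gamma)/2$. Take $\lambda,\lambda'\in\Lambda$ at distance $2c\delta$, with $c$ small. By (8), the two mixture laws of the data are at total variation distance at most $1-2\gamma$.

Under one of them, any estimator of $\theta_2$ errs by at least $c\delta$ with probability at least $\gamma$. The same then holds for a supremum over the templates in the support of the prior, all of which belong to $\mathcal P(L,\sigma)$. ∎
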